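# The Range of Honest Adaptation in Nonparametric Regression with a General Likelihood

Claude

*Autonomous unpublished manuscript*

**Abstract.** An $L^2$ confidence ball that is honest over $\beta$-smooth binary regression functions can adapt up to smoothness $2\beta$ and no further. We determine what replaces this rule when the response follows a general parametric likelihood, whose parameter is a Hölder function of a $d$-dimensional covariate with an unknown, possibly rough density. The answer depends on the order $\kappa$ to which a local mixture of the laws in the model can imitate a single law. Adaptation extends exactly to $\max\{2\beta,(4-2\kappa)\beta+d/2\}$ when $\kappa\le2$, and to $\max\{2\beta,d/(2\kappa-2)\}$ when $\kappa\ge2$. We obtain the optimal radii and testing rates, with no logarithmic gaps. We compute $\kappa$ for exponential families, smooth location–scale families, smooth one-parameter families, and location families with non-smooth errors. Among one-parameter exponential families, only binary outcomes make the factor of two sharp for every $\beta$.

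---

A confidence set for a regression function is honest if it covers uniformly over a given smoothness class. It is adaptive if its size matches the estimation error whenever the truth is smoother than was assumed. In the Gaussian sequence and density models, a ball that is honest at smoothness $\beta$ can adapt to smoothness $s$ exactly when $s\le2\beta$ (Cai and Low, 2006; Robins and van der Vaart, 2006; Bull and Nickl, 2013). Mukherjee and Sen (2018) established this rule for binary regression with a smooth unknown design density. Aronow and Lopatto (2026) removed the smoothness of the design, and noted that their upper bound holds for any bounded response.

Mukherjee and Sen regarded binary outcomes as a first step, and raised the prospect of a theory for a general conditional likelihood. The rule cannot carry over unchanged. With Gaussian errors of known variance, the residual sum of squares yields honest balls of radius $n^{-1/4}$ (Li, 1989; Baraud, 2004; see Guerre and Lavergne, 2002, for the same rate in testing). This permits adaptation up to $\max\{2\beta,d/2\}$. It leaves open which likelihoods behave like the binary one, which like the Gaussian one, and whether other behaviour occurs.

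We answer these questions in the model
$$
x_i\sim g,\qquad y_i\mid x_i\sim Q_{f(x_i)},\qquad i=1,\dots,n. \tag{1}
$$
The pairs are independent, $\{Q_\theta\}$ is a known family, and the function $f$ and the density $g$ on $[0,1]^d$ are unknown. The results are as follows.

(a) We attach to the family a *mixing order* $\kappa\in(1,\infty]$. It determines the optimal radius of an honest ball at every smoothness (Theorem 1) and the minimax testing rate (Theorem 2). No smoothness of $g$ is needed.

(b) For smooth families, the mixing order depends on whether the likelihood solves a second order differential equation in the parameter (Theorem 3). This classifies all regular exponential families and all smooth location–scale families (Corollary 1). For a scalar parameter, the possible limits of adaptation are $2\beta$ and the maximum of $2\beta$ with one of $d/2,d/6,d/10,\dots$.

(c) Non-smooth errors give rates faster than in both the binary and the Gaussian model (Theorem 4). With Laplace errors, adaptation extends to $\max\{2\beta,\beta+d/2\}$.

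(d) However large $\beta$ is, there are errors with finite Fisher information for which regression is not asymptotically equivalent to Gaussian regression (Corollary 3).

### Notation

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_m$ for the Lebesgue $L^m$ norm, and $|C_n|$ for the $L^2$ diameter of a set $C_n$. Expectation under $Q_\theta$ is $\mathbb E_\theta$, and $\chi(Q',Q)=\|dQ'/dQ-1\|_{L^2(Q)}$. Positive constants $c,C$ may change between lines. They depend on the family and on the fixed parameters of the problem, but not on $n,f,g$. We put
$$
\epsilon_n(s)=n^{-s/(2s+d)},\qquad \Delta_t^2\phi(y)=\phi(y+t)+\phi(y-t)-2\phi(y).
$$

### Organization

Section 1 states the main results. Section 2 applies them to particular likelihoods, and Section 3 discusses their limits. The proofs are in Section 4, apart from two routine arguments given in the appendix.

## 1. Main Results

Let $\Theta\subset\mathbb R^p$ be open. We assume that the laws $Q_\theta$, $\theta\in\Theta$, have positive, jointly measurable densities $q_\theta$ with respect to a $\sigma$-finite measure. Fix a compact set $K\subset\Theta$ with nonempty interior, and known constants $M>0$ and $0<B_L\le1\le B_U$.

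For $s>0$ and $\ell=\lceil s\rceil-1$, let $\mathcal F(s)$ consist of the functions $f:[0,1]^d\to K$ whose derivatives of orders $1,\dots,\ell$ are bounded by $M$, and whose derivatives of order $\ell$ are $(s-\ell)$-Hölder with constant $M$. Set
$$
\mathcal P(s)=\{(f,g):f\in\mathcal F(s),\ B_L\le g\le B_U\},\qquad \mathcal P(\beta,s)=\mathcal P(\beta)\cap\mathcal P(s).
$$
Random sets $C_n$ are *honest* over $\mathcal P(\beta)$ at level $\alpha$ if
$$
\liminf_n\inf_{P\in\mathcal P(\beta)}\mathbb P_P(f\in C_n)\ge1-\alpha .
$$

The following regularity condition will be verified for every family that we consider.

**(R)** For each $\theta_0\in\Theta$, $\chi(Q_\theta,Q_{\theta_0})=O(|\theta-\theta_0|)$ as $\theta\to\theta_0$. There is a bounded vector statistic $T$ whose mean $\mu(\theta)=\mathbb E_\theta T$ is $C^\infty$ on $\Theta$ and satisfies $|\theta-\theta'|\le C|\mu(\theta)-\mu(\theta')|$ on $K$.

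### 1.1 The Mixing Order

If $f$ oscillates rapidly about $\theta_0$, a single response looks like a draw from a mixture of nearby laws. The next two conditions measure how far such a mixture must be from $Q_{\theta_0}$.

**Definition.** Let $1<\kappa<\infty$.

**(H$_\kappa$)** Mixtures are *hidden at order $\kappa$* if there are an interior point $\theta_0$ of $K$, finitely many $C^\infty$ curves $\gamma_i$ with $\gamma_i(0)=\theta_0$ and $\gamma_1'(0)\ne0$, and positive weights $\omega_i$ summing to one, such that
$$
\chi\Big(\sum_i\omega_iQ_{\gamma_i(t)},\,Q_{\theta_0}\Big)=O(|t|^\kappa)\qquad(t\to0).
$$

**(V$_\kappa$)** Mixtures are *visible at order $\kappa$* if there are $a_0,C>0$ with the following property. For every $\theta_0\in K$ and $0<t\le a_0$ there is a statistic $\psi=\psi_{\theta_0,t}$ such that, for all $\theta\in K$ with $u=|\theta-\theta_0|\le a_0$,
$$
\mathbb E_\theta\psi^2\le Ct^{4-2\kappa},\qquad |\mathbb E_\theta\psi|\le Cu^2(1+u/t)^{(\kappa-2)_+}, \tag{2}
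$$
$$
\mathbb E_\theta\psi\ge u^2\quad\text{whenever }\begin{cases}u\le t,&\text{if }\kappa\le2,\\ u\ge t,&\text{if }\kappa>2.\end{cases} \tag{3}
$$

Condition (H$_\infty$) means that (H$_\kappa$) holds at one point $\theta_0$ for every finite $\kappa$. Condition (V$_\infty$) is void. The family has *mixing order* $\kappa$ if both (H$_\kappa$) and (V$_\kappa$) hold.

At displacement $t$, the statistic in (V$_\kappa$) has signal-to-noise ratio at least of order $t^\kappa$. Condition (H$_\kappa$) exhibits a mixture against which no statistic does better. Theorems 3 and 4 verify both conditions from the likelihood alone.

### 1.2 Confidence Sets and Tests

Define
$$
s^*=s^*_\kappa(\beta)=
\begin{cases}
\max\{2\beta,\ (4-2\kappa)\beta+d/2\},&1<\kappa\le2,\\[2pt]
\max\{2\beta,\ d/(2\kappa-2)\},&2\le\kappa\le\infty.
\end{cases} \tag{4}
$$

**Theorem 1.** *Assume (R). Let $0<\beta\le\beta_{\max}$, and let $\alpha,\alpha'>0$ satisfy $2\alpha+\alpha'<1$.*

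1. *Under (V$_\kappa$) there are balls $C_n$, honest over $\mathcal P(\beta)$ at level $\alpha$, and a constant $L$ such that for every $s\in[\beta,\beta_{\max}]$,*
$$
\limsup_n\sup_{P\in\mathcal P(\beta,s)}\mathbb P_P\big(|C_n|>L\,\epsilon_n(s\wedge s^*)\big)\le\alpha'.
$$

2. *Under (H$_\kappa$), for each $s\ge\beta$ there is $c>0$ such that all sets $C_n$ honest over $\mathcal P(\beta)$ at level $\alpha$ satisfy*
$$
\liminf_n\sup_{P\in\mathcal P(\beta,s)}\mathbb P_P\big(|C_n|>c\,\epsilon_n(s\wedge s^*)\big)>\alpha'.
$$
*This remains true when the design is known to be uniform.*

Thus, for a family of mixing order $\kappa$, honest adaptation from $\beta$ to $s$ is possible if and only if $s\le s^*_\kappa(\beta)$. The theorem also shows that the mixing order is unique, since different values of $\kappa$ give different functions $s^*_\kappa$.

**Theorem 2.** *Assume (R), and let the family have mixing order $\kappa$. Let $s\ge s^*$, and let $\mathcal F_0\subset\mathcal F(\beta)\cap\mathcal F(s)$ contain the constant function $\theta_0$ of (H$_\kappa$). Within $\mathcal P(\beta)$, consider*
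$$
H_0:f\in\mathcal F_0\qquad\text{against}\qquad H_1:\inf_{f_0\in\mathcal F_0}\|f-f_0\|_2>\rho_n .
$$
*For each $\alpha\in(0,1)$ there are $c,L>0$ with the following property for large $n$. The smallest possible sum of the two maximal error probabilities is at most $\alpha$ if $\rho_n=L\epsilon_n(s^*)$. It is at least $1-\alpha$ if $\rho_n=c\epsilon_n(s^*)$, even under a known uniform design.*

**Remark 1.** Formula (4) has a short explanation. Put bumps of height $a$ and width $a^{1/\beta}$ on a fraction $\pi$ of the cube. Pairs of nearby observations detect them when $n^2\pi^2a^{4+d/\beta}$ is large, and single observations detect them when $n\pi^2a^{2\kappa}$ is large. The largest squared norm $\pi a^2$ that escapes both is $\epsilon_n(s^*)^2$. When $\kappa<2$ and $s^*>2\beta$, the least favourable bumps are sparse, although the loss is $L^2$.

### 1.3 Computation of the Mixing Order

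Call the family *smooth* if $\theta\mapsto Q_\theta$ is one-to-one and the following holds for every $\theta_0\in\Theta$. The map $\theta\mapsto q_\theta/q_{\theta_0}$ is $C^\infty$ from a neighbourhood of $\theta_0$ into $L^2(Q_{\theta_0})$, and its first derivatives at $\theta_0$ are linearly independent.

Call a point $\theta$ *flat* if there are a nonzero positive semidefinite matrix $\Sigma$ and a vector $b$ with
$$
\frac12\sum_{i,j}\Sigma_{ij}\,\partial_i\partial_jq_\theta(y)+\sum_ib_i\,\partial_iq_\theta(y)=0\quad\text{for almost every }y. \tag{5}
$$
When $p=1$, let $\kappa(\theta)$ be the smallest *even* $m\ge2$ for which $\partial^mq_\theta$ is not a linear combination of $\partial q_\theta,\dots,\partial^{m-1}q_\theta$. Put $\kappa(\theta)=\infty$ if there is none.

**Theorem 3.** *A smooth family satisfies (R). Moreover:*

1. *If $K$ contains no flat point, the mixing order is $2$.*
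2. *If $K$ contains a nonempty open set of flat points, the mixing order is $\infty$.*
3. *If $p=1$ and $\kappa(\theta)$ attains its supremum over $K$ at an interior point, the mixing order is that supremum.*
4. *If some interior point of $K$ is flat, then (H$_4$) holds. Adaptation beyond $\max\{2\beta,d/6\}$ is then impossible.*

Orders below two come from non-smooth densities.

**Theorem 4.** *Let $q_\theta(y)=\phi(y-\theta)$, where $\phi$ is a positive continuous density on $\mathbb R$. Suppose that for some $\kappa\in(1,2]$, some $R>0$ and all small $|t|$,*
$$
\chi(Q_t,Q_0)\le C|t|,\qquad \int\frac{(\Delta^2_t\phi)^2}{\phi}\le C|t|^{2\kappa},\qquad\int_{-R}^R(\Delta^2_t\phi)^2\ge c|t|^{2\kappa}. \tag{6}
$$
*Then (R) holds and the mixing order is $\kappa$.*

**Remark 2.** For $p=1$, flatness means that the mixture curvature vanishes; see Dawid's discussion of Efron (1975). For $\kappa=2$, the statistic in (V$_\kappa$) is a relative of the score test for overdispersion (Neyman and Scott, 1966; Chesher, 1984). Relations such as (5) also govern estimation rates in finite mixtures (Chen, 1995; Ho and Nguyen, 2016).

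## 2. Choice of Likelihood

In the two most common kinds of model, either every point is flat or none is. Flatness is preserved by smooth changes of parameter, so the link function plays no role.

**Corollary 1.**

1. *Consider a minimal exponential family with natural statistic $\tau(y)\in\mathbb R^p$, on the interior of its natural parameter space. Its mixing order is $\infty$ if $\tau^\top\Sigma\tau$ is almost surely an affine function of $\tau$ for some nonzero positive semidefinite $\Sigma$. Otherwise it is $2$. For $p=1$, the first case occurs exactly when $\tau$ takes two values.*
2. *Consider a smooth location–scale family generated by a positive $C^\infty$ density $\phi$, with both parameters depending on $x$. Its mixing order is $\infty$ if $\phi$ is Gaussian or, up to an affine change of variable, proportional to $(1+y^2)^{-m}e^{\nu\arctan y}$ for some $m>1/2$ and $\nu\in\mathbb R$. Otherwise it is $2$.*

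The exceptional densities in part 2 are the normal and type IV curves of Pearson's system, which include the Student laws. The table lists some consequences. Its last two rows are verified in Appendix B.

| Response | $\kappa$ | Limit of adaptation |
|---|---|---|
| Binary; categorical; von Mises–Fisher; Gaussian or Student with varying location and scale | $\infty$ | $2\beta$ |
| Three outcomes with probabilities $(\frac13+\theta,\frac13+\theta^m,\frac13-\theta-\theta^m)$, $m$ even, $\theta$ near $0$ | $m$ | $\max\{2\beta,\frac d{2m-2}\}$ |
| Poisson; binomial with at least two trials; gamma; beta; Gaussian with known variance; logistic with varying location and scale | $2$ | $\max\{2\beta,\frac d2\}$ |
| Laplace errors | $\frac32$ | $\max\{2\beta,\beta+\frac d2\}$ |
| Errors with density proportional to $e^{-\lvert y\rvert^\zeta}$, $\frac12<\zeta<\frac32$ | $\zeta+\frac12$ | $\max\{2\beta,(3-2\zeta)\beta+\frac d2\}$ |

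In a one-parameter exponential family that is not binary, coverage requires no smoothness at all.

**Corollary 2.** *Consider a one-parameter exponential family whose natural statistic has at least three support points. Let $K$ be an interval and $\beta<d/4$. The balls of Theorem 1, which adapt over $[\beta,d/2]$, can be chosen to have coverage at least $1-\alpha$ for every measurable $f:[0,1]^d\to K$.*

For binary outcomes, a ball with this coverage cannot shrink at any polynomial rate, as follows by letting $\beta\downarrow0$ in part 2 of Theorem 1.

Our last corollary concerns the reduction of regression to Gaussian experiments.

**Corollary 3.** *Let $\phi$ satisfy (6) with $\kappa<2$, let $\beta<d/(4\kappa-4)$, and let the design be uniform. On the parameter set $\mathcal F(\beta)$, regression with error density $\phi$ is not asymptotically equivalent, in Le Cam's sense, to Gaussian regression with any fixed variance.*

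Taking $\zeta$ close to $1/2$ in the last row of the table gives such an example for any prescribed $\beta$. Grama and Nussbaum (2002) proved Gaussian equivalence under a strengthened form of differentiability in quadratic mean. Corollary 3 shows that in model (1), finite Fisher information alone is not enough at any smoothness.

## 3. Discussion

The factor of two is always attainable under (R), because it only uses pairs of nearby observations. Anything beyond it comes from information about the loss that single observations carry. A mixture of Bernoulli laws is again Bernoulli, so binary responses carry none.

Some cases are not settled here. Suppose that $p\ge2$ and that the flat points in the interior of $K$ form a nonempty, nowhere dense set. Our results then place the limit of adaptation between $2\beta$ and $\max\{2\beta,d/6\}$, which determines it only for $\beta\ge d/12$. We also do not give matching bounds when the least favourable point lies only on the boundary of $K$.

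We have used Hölder classes, whereas Mukherjee and Sen (2018) used $B^\beta_{2,\infty}$. Our upper bound for $\kappa<2$ relies on the Hölder condition, which forces a tall bump to be wide. Finally, the gains beyond $2\beta$ use the likelihood, just as the Gaussian radius $n^{-1/4}$ uses the known variance. We make no claim for misspecified families.

## 4. Technical Details

### 4.1 Piecewise Polynomials and Hölder Spaces

Let $V_j$ consist of the functions that are polynomials of degree at most $\lceil\beta_{\max}\rceil$ on each of the $k_j=2^{jd}$ dyadic cubes of side $2^{-j}$. These spaces are nested. Let $\Pi_j$ be the orthogonal projection onto $V_j$, with kernel $\Pi_j(x,x')$. Vector functions are treated coordinatewise. For a cube $I$ of level $j$, equivalence of norms on polynomials gives
$$
\sup_I|v|^m\le C(m)\,k_j\int_I|v|^m\qquad(v\in V_j,\ m\ge2). \tag{7}
$$

Put $F=\mu\circ f$, so that $F(x)=\mathbb E[T(y)\mid x]$. If $f\in\mathcal F(s)$ with $s\le\beta_{\max}$, the chain rule and Taylor's theorem give
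$$
\inf_{v\in V_j}\|F-v\|_\infty\le C2^{-js}. \tag{8}
$$

The next lemma is a cube-by-cube version of the coercivity argument of Aronow and Lopatto (2026). In this form it controls the large values of a residual with no additive approximation error.

**Lemma 1.** *There are constants $C_1,C$ such that for all $(f,g)\in\mathcal P(\beta)$, all $J$, and all $w\in F+V_J$,*
$$
\int|w|^2\,1\{|w|>C_12^{-J\beta}\}\le C\|\Pi_J(wg)\|_2^2 .
$$

*Proof.* By (8), $w=v+e$ with $v\in V_J$ and $\|e\|_\infty\le C2^{-J\beta}$. Let $\|\cdot\|_I$ be the $L^2$ norm on a cube $I$ of level $J$. Since $\int_Iv\cdot\Pi_J(vg)=\int_I|v|^2g$, we have
$$
\|\Pi_J(wg)\|_I\ge B_L\|v\|_I-B_U\|e\|_I .
$$
Suppose that $|w|>C_12^{-J\beta}$ somewhere in $I$. For $C_1$ large, (7) gives $\|v\|_I\ge(2B_U/B_L)\|e\|_I$. Hence $\|\Pi_J(wg)\|_I\ge B_L\|v\|_I/2\ge B_L\|w\|_I/3$. Square and sum over these cubes. ∎

Set $r_j=(k_j/n)^{1/2}$ and $r_*=\epsilon_n(s^*)$. Let $j(s)$ be the least $j$ with $k_j\ge n^{d/(2s+d)}$, and let $\mathcal J=\{j(s^*),\dots,j(\beta)\}$. Then
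$$
2^{-j(s)s}\le\epsilon_n(s)\le r_{j(s)}\le C\epsilon_n(s),\qquad\sum_{j\in\mathcal J}r_*^2/r_j^2\le2. \tag{9}
$$
Let $\hat F_j$ be the least squares fit in $V_j$ to the values $T(y_i)$ from $n$ observations, set to zero if it is not unique. The following lemma is proved in Appendix A.

**Lemma 2.** *Uniformly over $\mathcal P(\beta)$, $\max_{j\in\mathcal J}\|\hat F_j-F\|_\infty\to0$ in probability. For each fixed $m\ge2$,*
$$
\|\hat F_j-F\|_m=O_P(r_j+2^{-js}),
$$
*uniformly over $j\in\mathcal J$, $s\in[\beta,\beta_{\max}]$ and $P\in\mathcal P(s)$.*

### 4.2 Proof of Theorem 1

#### 4.2.1 Proof of Part 1

We may assume that there are $3n$ observations, divided into three equal parts, and that $n$ is large.

**Centres.** Compute $\hat F_j$, $j\in\mathcal J$, from the first part. Let $\hat f_j(x)$ minimize $|\hat F_j(x)-\mu(\theta)|$ over a fixed finite $n^{-1}$-net of $K$, with ties broken in a fixed order. Put $u_j=f-\hat f_j$ and $w_j=F-\hat F_j$. By (R), there is a constant $C_0$ with
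$$
|u_j|\le C_0(|w_j|+n^{-1})\quad\text{pointwise}. \tag{10}
$$
By Lemma 2, with probability tending to one uniformly over $\mathcal P(\beta)$, we have $\|w_j\|_\infty\le1$ and $\|u_j\|_\infty\le a_0$ for all $j\in\mathcal J$. (If $\kappa=\infty$, take $a_0=1$.) We condition on a first part with this property.

**A statistic based on pairs.** Let $J$ be the least integer with $k_J\ge n^2r_*^4=n^{2d/(2s^*+d)}$. Since $s^*\le2\beta+d/2$, we have $J\ge j(\beta)$. Define
$$
A_{j,l}=\frac1n\sum_{i\in\text{part }l}\{T(y_i)-\hat F_j(x_i)\}\,\Pi_J(x_i,\cdot),\qquad U_j=\langle A_{j,2},A_{j,3}\rangle .
$$
Each $A_{j,l}$ has mean $\Pi_J(w_jg)$. Its covariance operator has norm at most $C/n$ and rank at most $Ck_J$. By independence,
$$
\mathbb EU_j=\Lambda_j:=\|\Pi_J(w_jg)\|_2^2\le B_U^2\|w_j\|_2^2,\qquad\operatorname{Var}U_j\le C(\Lambda_j/n+r_*^4). \tag{11}
$$

Put $t=2C_0C_12^{-J\beta}$. Then $t\asymp n^{-2\beta/(2s^*+d)}$, so $2C_0/n\le t\le a_0$. Wherever $|u_j|>t$, inequality (10) gives $|u_j|\le2C_0|w_j|$ and hence $|w_j|>C_12^{-J\beta}$. Lemma 1 yields
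$$
\int|u_j|^2\,1\{|u_j|>t\}\le C\Lambda_j. \tag{12}
$$

**A statistic based on single observations.** If $s^*=2\beta$, put $S_j=0$. Otherwise put
$$
S_j=\frac1n\sum_{i\in\text{part }2}\psi_{\hat f_j(x_i),\,t_j}(y_i),\qquad t_j=\begin{cases}t,&\kappa\le2,\\ r_j,&\kappa>2.\end{cases}
$$
Let $m=2$ if $s^*=2\beta$, and $m=\kappa\vee2$ otherwise. We claim that, for a constant $C_2\ge1/B_L$,
$$
\operatorname{Var}S_j\le Cr_*^4,\qquad|\mathbb ES_j|\le C\big(\|u_j\|_2^2+r_j^{2-m}\|u_j\|_m^m\big), \tag{13}
$$
$$
\|u_j\|_2^2\le C_2\big(|\mathbb ES_j|+\Lambda_j+r_j^2\big). \tag{14}
$$
The bound on $|\mathbb ES_j|$ follows directly from (2). For the other two bounds there are three cases.

*Case $s^*=2\beta$.* Here $t\asymp r_*\le r_j$, so (14) follows from (12).

*Case $s^*>2\beta$ and $\kappa\le2$.* Write $\lambda=4-2\kappa$, so that $s^*=\lambda\beta+d/2$ and $t\asymp n^{-\beta/(\lambda\beta+d)}$. By (2), $\operatorname{Var}S_j\le Ct^\lambda/n\asymp r_*^4$. By (2) and (3),
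$$
\mathbb ES_j\ge B_L\int_{|u_j|\le t}|u_j|^2-C\int_{|u_j|>t}|u_j|^2 .
$$
Together with (12), this gives (14).

*Case $s^*>2\beta$ and $\kappa>2$.* Here $r_*=n^{-1/(2\kappa)}$, so $\operatorname{Var}S_j\le Cr_j^{4-2\kappa}/n\le Cr_*^4$. Use (3) where $|u_j|\ge r_j$, and (2) elsewhere. This gives $\mathbb ES_j\ge B_L\|u_j\|_2^2-Cr_j^2$, which implies (14).

**The ball.** For $D\ge1$, consider the event that
$$
|U_j-\Lambda_j|\le\Lambda_j/2+Dr_j^2\quad\text{and}\quad|S_j-\mathbb ES_j|\le Dr_j^2\qquad\text{for all }j\in\mathcal J. \tag{15}
$$
By (11), (13), Chebyshev's inequality and $nr_*^2\ge1$, the inequalities at level $j$ fail with probability at most $Cr_*^2/(Dr_j^2)$. By (9), the event (15) therefore fails with probability at most $C/D$. Choose $D$ so that this is at most $(\alpha\wedge\alpha')/2$. Define
$$
R_j^2=C_2\big(|S_j|+2|U_j|+(3D+1)r_j^2\big).
$$
Let $\hat\jmath$ minimize $R_j$ over $\mathcal J$, and let $C_n$ be the closed ball with centre $\hat f_{\hat\jmath}$ and radius $R_{\hat\jmath}$.

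On (15), inequality (14) gives $\|u_j\|_2\le R_j$ for every $j$. Thus $C_n$ is honest.

For $P\in\mathcal P(\beta,s)$, take $j=j(s\wedge s^*)$. Lemma 2, (9) and (10) give $\|w_j\|_m+\|u_j\|_m=O_P(r_j)$ uniformly. On (15) we have $R_j^2\le C(|\mathbb ES_j|+\Lambda_j+Dr_j^2)$, which is $O_P(r_j^2)$ by (11) and (13). Since $|C_n|\le2R_j$ and $r_j\asymp\epsilon_n(s\wedge s^*)$, the proof is complete. ∎

#### 4.2.2 Proof of Part 2

Take $g\equiv1$, and let $P_0$ be the law of the sample when $f\equiv\theta_0$. We use the second moment method (Ingster and Suslina, 2003).

**Lemma 3.** *Assume (R) and (H$_\kappa$). For $\delta>0$ and $s>\beta$ there are $c>0$ and finitely supported priors on $\mathcal F(\beta)$ with two properties. For large $n$, the mixture law $\bar P$ of the sample is within $\delta$ of $P_0$ in total variation. With prior probability tending to one, the $L^2$ distance from $f$ to $\mathcal F(s)$ exceeds $cr_*$.*

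*Proof.* If $\kappa=\infty$, replace it by a finite value so large that still $s^*=2\beta$.

Fix a nonzero $H\in C_c^\infty((0,1)^d)$. Divide $[0,1]^d$ into cubes $I$ of side $h$, with lower corners $x_I$, and put $a=c_1h^\beta$ with $c_1\le1$. Independently on each cube, set
$$
f(x)=\gamma_i\big(aH((x-x_I)/h)\big)\quad\text{with probability }\pi\omega_i,
$$
and $f=\theta_0$ with probability $1-\pi$. The derivatives of $f-\theta_0$ of order $l\le\lceil\beta\rceil$ are bounded by $Cah^{-l}$. Hence $f\in\mathcal F(\beta)$ when $c_1$ and $h$ are small.

We choose $h$ and $\pi$ so that
$$
\begin{gathered}
nh^da^2\le1,\qquad n\pi^2a^{2\kappa}\le c_1^{2\kappa},\qquad n^2\pi^2h^da^4\le c_1^4,\\
\pi h^{2\beta}\asymp r_*^2,\qquad\pi h^{-d}\to\infty.
\end{gathered} \tag{16}
$$

- If $\kappa\ge2$ or $s^*=2\beta$, take $\pi=1$ and $1/h=\lceil r_*^{-1/\beta}\rceil$. In these cases $s^*\ge d/(2\kappa-2)$ and $s^*\ge2\beta$. Hence $r_*\le n^{-1/(2\kappa)}$ and $r_*\le n^{-2\beta/(4\beta+d)}$, which give (16).
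- Otherwise, with $\lambda=4-2\kappa\in(0,2)$, take $1/h=\lceil n^{1/(\lambda\beta+d)}\rceil$ and $\pi=n^{-1/2}h^{-\kappa\beta}$. Then $\pi\asymp h^{d/2-(2\kappa-2)\beta}$, which tends to zero because $s^*>2\beta$. Substitution gives (16).

Write $\mathcal D_\theta=q_\theta/q_{\theta_0}-1\in L^2(Q_{\theta_0})$. For independent draws $f,f'$ from the prior, let $Z_I=\int_I\langle\mathcal D_{f(x)},\mathcal D_{f'(x)}\rangle\,dx$. These variables are independent over $I$. By (R),
$$
|Z_I|\le Ch^da^2,\qquad\mathbb EZ_I^2\le C\pi^2h^{2d}a^4 .
$$
By (H$_\kappa$),
$$
\mathbb EZ_I=\pi^2h^d\int\Big\|\sum_i\omega_i\mathcal D_{\gamma_i(aH(z))}\Big\|^2dz\le C\pi^2h^da^{2\kappa}.
$$
We have $1+\sum_IZ_I\ge0$, and $n|Z_I|\le C$ by (16). Therefore
$$
1+\chi^2(\bar P,P_0)=\mathbb E\Big(1+\sum_IZ_I\Big)^n\le\prod_I\mathbb Ee^{nZ_I}\le\exp\big(Cn\pi^2a^{2\kappa}+Cn^2\pi^2h^da^4\big).
$$
The first property follows on taking $c_1$ small.

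With probability tending to one, at least $\pi\omega_1h^{-d}/2$ cubes use the curve $\gamma_1$. On such a cube,
$$
f=\theta_0+a\gamma_1'(0)H((x-x_I)/h)+O(a^2).
$$
Any member of $\mathcal F(s)$ is uniformly within $Ch^s=o(a)$ of a polynomial of degree less than $s$ on $I$. Since $H$ is not a polynomial, the cube contributes at least $ca^2h^d$ to the squared distance. The total is at least $c\pi a^2\asymp r_*^2$. ∎

Suppose first that $s\ge s^*$. Let $E$ be the event that $C_n$ contains a support point of the prior at distance more than $cr_*$ from $\theta_0$. Honesty and Lemma 3 give $\bar P(E)\ge1-\alpha-o(1)$. Also $P_0(\theta_0\in C_n)\ge1-\alpha-o(1)$. Hence
$$
P_0(|C_n|>cr_*)\ge1-2\alpha-\delta-o(1),
$$
and the claim follows with $\delta<1-2\alpha-\alpha'$.

For $s<s^*$ we use the usual estimation argument (Tsybakov, 2009, Chapter 2). Take $h\asymp n^{-1/(2s+d)}$, and add bumps of height $c_1h^s$ to the first coordinate of $\theta_0$ on subsets of the cubes. The Varshamov–Gilbert lemma gives $\exp(ch^{-d})$ members of $\mathcal F(\beta)\cap\mathcal F(s)$, at mutual distances greater than $c'c_1\epsilon_n(s)$. By (R), their sample laws have Kullback–Leibler divergence at most $Cc_1^2h^{-d}$ from $P_0$.

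By Fano's inequality, any rule identifies the true member with average probability at most $Cc_1^2+o(1)$. A set that covers the truth and has diameter at most $c'c_1\epsilon_n(s)$ identifies it. So at some member, the diameter exceeds $c'c_1\epsilon_n(s)$ with probability at least $1-\alpha-Cc_1^2-o(1)$. Take $c_1$ small. ∎

### 4.3 Proof of Theorem 2

The lower bound follows from Lemma 3, since $\theta_0\in\mathcal F_0\subset\mathcal F(s)$.

For the upper bound, take the ball of Theorem 1 with $\beta_{\max}=s$ and both levels equal to $\alpha/4$. Reject if its diameter exceeds $Lr_*$, or if the distance from its centre to $\mathcal F_0$ exceeds its radius. Under $H_0$ this has probability at most $\alpha/2+o(1)$. Under $H_1$ with $\rho_n=Lr_*$, acceptance implies $f\notin C_n$, which has probability at most $\alpha/4+o(1)$. ∎

### 4.4 Proof of Theorem 3

For a smooth family, $\theta\mapsto q_\theta$ is $C^\infty$ into $L^1$. Thus $\theta\mapsto\mathbb E_\theta\psi$ is $C^\infty$ for bounded $\psi$. We repeatedly use the fact that a bounded $\psi$ can be chosen with prescribed integrals against finitely many linearly independent elements of $L^1$.

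In particular, each $\theta_1\in K$ admits a bounded $\mathbb R^p$-valued statistic $T_1$ such that $z(\theta)=\mathbb E_\theta T_1$ vanishes at $\theta_1$ and has identity Jacobian there. The map $z$ is a smooth bi-Lipschitz coordinate near $\theta_1$.

Cover $K$ by finitely many such open neighbourhoods. The pairs in $K\times K$ that lie in no common neighbourhood form a compact set off the diagonal. By identifiability and compactness, finitely many indicator functions separate these pairs uniformly. Stacking all these statistics gives the statistic $T$ in (R). The bound on $\chi$ in (R) follows from differentiability.

The next lemma supplies visibility in Parts 1 and 3.

**Lemma 4.** *Let $2\le\kappa<\infty$. Suppose that each $\theta_1\in K$ admits an even $m\in[2,\kappa]$ and a bounded $\psi$ such that $G(z(\theta))=\mathbb E_\theta\psi$ satisfies*
$$
c|z|^{m-2}\,\mathrm{Id}\preceq\nabla^2G(z)\preceq C|z|^{m-2}\,\mathrm{Id}
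$$
*near $z=0$. Then (V$_\kappa$) holds.*

*Proof.* For $\theta_0$ near $\theta_1$ and $t\le1$, put $z_0=z(\theta_0)$ and consider
$$
\frac{\psi-G(z_0)-\nabla G(z_0)\cdot(T_1-z_0)}{(|z_0|+t)^{m-2}} .
$$
This statistic is bounded by $Ct^{2-m}\le Ct^{2-\kappa}$. For $\theta$ near $\theta_1$, write $z=z(\theta)$ and $u=|\theta-\theta_0|$. The mean of the numerator is $G(z)-G(z_0)-\nabla G(z_0)\cdot(z-z_0)$. By Taylor's formula, it lies between constant multiples of
$$
|z-z_0|^2\int_0^1(1-v)\,|z_0+v(z-z_0)|^{m-2}\,dv\ \asymp\ u^2(|z_0|+u)^{m-2}.
$$
The last comparison holds because the integral is a continuous, homogeneous function of $(z_0,z-z_0)$ that is positive away from the origin.

Hence the mean of the statistic is at most $Cu^2(1+u/t)^{m-2}$. It is at least $cu^2$ if $u\ge t$ or $m=2$. Rescale by a constant, and cover $K$ by finitely many of these neighbourhoods. ∎

#### 4.4.1 Proof of Part 1

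For any unit vector $e$ and interior point $\theta_0$, the curves $\theta_0\pm te$ with equal weights give (H$_2$).

For (V$_2$), fix $\theta_1\in K$. Consider the bounded $\psi$ for which $\mathbb E_\theta\psi$ has zero gradient at $\theta_1$. The Hessians of these functions at $\theta_1$ form a linear space $\mathcal L$ of symmetric matrices.

Suppose that $\mathcal L$ contains no positive definite matrix. Separating $\mathcal L$ from the open cone of such matrices gives a nonzero positive semidefinite $\Sigma$ orthogonal to $\mathcal L$. The functional $\psi\mapsto\int\psi\sum\Sigma_{ij}\partial_i\partial_jq_{\theta_1}$ then vanishes on the common kernel of the functionals $\psi\mapsto\int\psi\,\partial_iq_{\theta_1}$. It is therefore a linear combination of them. This is (5), a contradiction.

So some $\mathbb E_\theta\psi$ has zero gradient and a positive definite Hessian at $\theta_1$. The same holds in the coordinate $z$, and Lemma 4 applies with $m=2$. ∎

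#### 4.4.2 Proof of Part 2

We construct a diffusion along which the likelihood is a martingale, and then replace it by finitely many curves. The replacement borrows the idea of cubature on Wiener space (Lyons and Victoir, 2004).

**Smooth coefficients.** Let $B\subset K$ be a small open ball of flat points, with centre $\theta_1$. Let $\Gamma(\theta)$ be the Gram matrix in $L^2(Q_{\theta_1})$ of the first and second derivatives of $q_\theta/q_{\theta_1}$. It is a smooth function on $B$. Write $\Sigma=\sigma\sigma^\top$, normalized by $\operatorname{tr}\Sigma=1$. Then (5) says that a polynomial in $(\Gamma(\theta),\sigma,b)$ vanishes, namely the squared norm of its left side.

We use two standard facts (van den Dries, 1998; Bochnak, Coste and Roy, 1998). A semialgebraic family of nonempty sets has a semialgebraic selection. The domain of a semialgebraic map has a finite partition into embedded $C^\infty$ submanifolds on each of which the map is $C^\infty$.

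Apply them to select $(\sigma,b)$ as a function of $\Gamma$. The preimages of the pieces under $\theta\mapsto\Gamma(\theta)$ are finitely many locally closed sets that cover $B$. One of them is somewhere dense, and so has an interior point $\theta_0$. Near $\theta_0$, equation (5) holds with smooth $\sigma(\theta)$ and $b(\theta)$.

Multiply $\sigma$ by a smooth cutoff supported in this neighbourhood and equal to one at $\theta_0$, and multiply $b$ by its square. Now $\sigma,b\in C_c^\infty$, $\sigma(\theta_0)\ne0$, and (5) holds everywhere with these coefficients.

**A martingale.** For a parameter $t$ and a standard Brownian motion $W$ in $\mathbb R^p$, let
$$
dX_v=t\,\sigma(X_v)\,dW_v+t^2\,b(X_v)\,dv,\qquad X_0=\theta_0 .
$$
For bounded $\psi$, let $\Psi\in C_c^\infty(\mathbb R^p)$ agree with $\mathbb E_\theta\psi$ near the support of the coefficients. Itô's formula and (5) give $\mathbb E\Psi(X_1)=\Psi(\theta_0)$ for every $t$.

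Fix $m\ge2$. Iterating Itô's formula gives the stochastic Taylor expansion
$$
X_1=\theta_0+\sum_{j=1}^mt^j\xi_j+O_{L^2}(|t|^{m+1}).
$$
Here $\xi_1=\sigma(\theta_0)W_1$. Each $\xi_j$ is a linear combination of iterated integrals that does not depend on $t$ and has all moments. Since $\Psi$ is Lipschitz, the smooth function
$$
t\mapsto\mathbb E\Psi\Big(\theta_0+\sum_jt^j\xi_j\Big)
$$
has vanishing derivatives of orders $1,\dots,m$ at zero. These derivatives depend on the law of $\xi=(\xi_1,\dots,\xi_m)$ only through its moments of degree at most $m$.

**Finitely many curves.** Any law with finite moments of degree at most $m$ shares them with a finitely supported law (Bayer and Teichmann, 2006). Let such a law for $\xi$ have atoms $\xi^{(i)}$ and weights $\omega_i$, and put $\gamma_i(t)=\theta_0+\sum_jt^j\xi_j^{(i)}$. Since $\mathbb E|\xi_1|^2>0$, some $\gamma_i'(0)$ is nonzero.

The map $t\mapsto\sum_i\omega_iq_{\gamma_i(t)}/q_{\theta_0}$ is smooth into $L^2(Q_{\theta_0})$. Its derivatives of orders $1,\dots,m$ at zero are orthogonal to every bounded $\psi$, so they vanish. This proves (H$_{m+1}$), and $m$ was arbitrary. ∎

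#### 4.4.3 Proof of Part 3

Let $\kappa=\kappa(\theta_0)$ be the supremum, with $\theta_0$ an interior point.

Suppose that $\kappa<\infty$. Given $\theta_1\in K$, put $m=\kappa(\theta_1)$. There is a bounded $\psi$ such that the derivatives of $\mathbb E_\theta\psi$ at $\theta_1$ of orders $1,\dots,m-1$ vanish, while that of order $m$ equals one. Then $G''(z)\sim z^{m-2}/(m-2)!$ as $z\to0$. Since $m$ is even, Lemma 4 gives (V$_\kappa$).

It remains to prove (H$_m$) at $\theta_0$ for every finite even $m\le\kappa$. Let $\mathcal S$ be the set of $l\in\{1,\dots,m-1\}$ for which $\partial^lq_{\theta_0}$ is not in the span of the derivatives of lower positive order. It contains $1$, and all its elements are odd by the definition of $\kappa(\theta_0)$. Taylor's theorem gives, in $L^2(Q_{\theta_0})$,
$$
\frac{q_{\theta_0+u}}{q_{\theta_0}}-1=\sum_{l\in\mathcal S}P_l(u)\,\frac{\partial^lq_{\theta_0}}{l!\,q_{\theta_0}}+O(|u|^m),
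$$
where $P_l$ is a polynomial whose lowest order term is $u^l$.

Put $N=|\mathcal S|$, and consider the equations
$$
t^{-l}\sum_{i=1}^N\{P_l(tv_i)+P_l(-ti)\}=0,\qquad l\in\mathcal S .
$$
Their left sides are polynomials in $(t,v_1,\dots,v_N)$. At $t=0$ they are solved by $v_i=i$, because each $l$ is odd. The Jacobian in $v$ at this point is $(l\,i^{l-1})_{l,i}$. It is nonsingular, since a nonzero polynomial with $N$ monomials has at most $N-1$ positive roots.

The implicit function theorem gives smooth solutions $v_i(t)$. The $2N$ curves $\theta_0+tv_i(t)$ and $\theta_0-ti$, with equal weights, satisfy (H$_m$). ∎

#### 4.4.4 Proof of Part 4

At the flat point $\theta_0$, write $\Sigma=p^{-1}\sum_{i=1}^pv_iv_i^\top$. Give equal weights to the $2p$ curves $\theta_0\pm tv_i+t^2b$. The mixture density is an even function of $t$. Its coefficient of $t^2$ is the left side of (5), which vanishes. This gives (H$_4$). ∎

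### 4.5 Proof of Theorem 4

Condition (R) holds with $T=\arctan$. The curves $\theta_0\pm t$ give (H$_\kappa$), by (6). By translation invariance, it suffices to construct the statistic in (V$_\kappa$) at $\theta_0=0$.

For small $h>0$, let $\psi_0$ be $1_{[-R,R]}\Delta_h^2\phi$, normalized in $L^2(\mathbb R)$, and put $\Psi_0(u)=\mathbb E_u\psi_0$. The density $\phi$ is bounded on compact sets. So (6) and the Cauchy–Schwarz inequality give, for $|u|\le1$ and small $|v|$,
$$
\Delta_h^2\Psi_0(0)\ge ch^\kappa,\qquad|\Delta_v^2\Psi_0(u)|\le C|v|^\kappa,\qquad|\Psi_0(u+v)-\Psi_0(u)|\le C|v| .
$$

Let $k$ be an even $C^\infty$ probability density supported in $[-1,1]$, and put $k_\eta=k(\cdot/\eta)/\eta$. Set $\psi_1=\psi_0*k_\eta*k_\eta$, so that $\Psi_1(u):=\mathbb E_u\psi_1=(\Psi_0*k_\eta*k_\eta)(u)$. By symmetry,
$$
\Psi_0*k_\eta-\Psi_0=\tfrac12\int\Delta_v^2\Psi_0\;k_\eta(v)\,dv,\qquad(\Psi_0*k_\eta)''=\tfrac12\int\Delta_v^2\Psi_0\;k_\eta''(v)\,dv .
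$$
Convolving once more with $k_\eta$ or $k_\eta'$ gives, on $[-\frac12,\frac12]$ and for small $\eta$,
$$
|\Psi_1-\Psi_0|\le C\eta^\kappa,\quad|\Psi_1|+|\Psi_1'|\le C,\quad|\Psi_1''|\le C\eta^{\kappa-2},\quad|\Psi_1'''|\le C\eta^{\kappa-3}.
$$

Take $\eta=\delta h$, with $\delta$ a sufficiently small constant. Then $\Delta_h^2\Psi_1(0)\ge ch^\kappa$, so $\Psi_1''(u_1)\ge ch^{\kappa-2}$ at some point $|u_1|\le h$. By the bound on the third derivative, there are $c_2,c_3>0$ with
$$
\Psi_1''(u_1+u)\ge c_2h^{\kappa-2}\qquad(|u|\le c_3h).
$$

It remains to remove the constant and linear terms. Let $T_A(y)=A\arctan(y/A)$ and $\mu_A(u)=\mathbb E_uT_A$. For large $A$, we have $\mu_A'(0)\ge1/2$ and $|\mu_A''|\le1/A$. Define
$$
\tilde\psi(y)=\psi_1(y+u_1)-\Psi_1(u_1)-\frac{\Psi_1'(u_1)}{\mu_A'(0)}\{T_A(y)-\mu_A(0)\}.
$$
The function $u\mapsto\mathbb E_u\tilde\psi$ and its derivative vanish at zero. Its second derivative is $\Psi_1''(u_1+u)+O(1/A)$. Since $h^{\kappa-2}\ge1$, a large fixed $A$ gives
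$$
\mathbb E_u\tilde\psi\ge ch^{\kappa-2}u^2\quad(|u|\le c_3h),\qquad|\mathbb E_u\tilde\psi|\le Ch^{\kappa-2}u^2\quad(|u|\le\tfrac14).
$$
Also $\mathbb E_u\tilde\psi^2\le C$ for $|u|\le\frac14$, because $\psi_1$ has bounded support and $L^2$ norm at most one. With $h=t/c_3$, a constant multiple of $h^{2-\kappa}\tilde\psi$ satisfies (2) and (3). ∎

### 4.6 Proofs of the Corollaries

**Proof of Corollary 1.** A minimal exponential family is smooth on the interior of its natural parameter space. Put $\bar\tau=\tau-\mathbb E_\theta\tau$. Dividing (5) by $q_\theta$ turns it into
$$
\tfrac12\{\bar\tau^\top\Sigma\bar\tau-\mathbb E_\theta(\bar\tau^\top\Sigma\bar\tau)\}+b^\top\bar\tau=0 .
$$
This holds for some $b$ exactly when $\tau^\top\Sigma\tau$ is almost surely affine in $\tau$. That condition does not involve $\theta$, so Parts 1 and 2 of Theorem 3 apply. For $p=1$, it says that $\tau$ is supported on the roots of a quadratic.

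In a location–scale family, equivariance shows that one point is flat if and only if all are. At location zero and scale one, the first derivatives of the density are $-\phi'$ and $-(y\phi)'$. The second derivatives are $\phi''$, $(y\phi)''$ and $(y^2\phi)''$. Thus flatness means that
$$
(A\phi)''=(B\phi)'
$$
for a nonzero, nonnegative polynomial $A$ of degree at most two and an affine $B$.

It follows that $(A\phi)'-B\phi$ is constant. Integrate it against $k_\eta$ from Section 4.5, integrate by parts, and let $\eta\to\infty$. The functions $Ak_\eta'$ and $Bk_\eta$ are uniformly bounded and tend to zero pointwise, so the constant is zero. We obtain Pearson's equation $A\phi'=(B-A')\phi$.

If $A$ had a real root, it would be a double root. The affine function $B-A'$ would then vanish identically and $\phi$ would be constant, which is impossible. If $A$ is constant, $\phi$ is Gaussian. Otherwise an affine change of variable makes $A$ proportional to $1+y^2$, and integration gives the stated form. Conversely, all these densities satisfy Pearson's equation with a positive $A$. ∎

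**Proof of Corollary 2.** Cut the line, at two points that are not atoms of $\tau$, into three intervals of positive probability. For $\theta_0\in K$, choose a function $\psi$ of $\tau$ that is constant on each interval, has supremum norm one, and satisfies $\mathbb E_{\theta_0}\psi=\mathbb E_{\theta_0}\psi\tau=0$.

Its three values alternate strictly in sign. Otherwise its product with some affine function of $\tau$ would be nonnegative with positive mean. Take the signs to be $+,-,+$.

A strictly convex function $v$, minus its chord through the two cut points, has the same signs. Hence $\mathbb E_{\theta_0}\psi\,v(\tau)>0$. Apply this to $q_\theta/q_{\theta_0}$ and to $\tau^2$. It shows that $\mathbb E_\theta\psi/(\theta-\theta_0)^2$ extends to a positive continuous function of $(\theta,\theta_0,\psi)$ on a compact set. After rescaling,
$$
(\theta-\theta_0)^2\le\mathbb E_\theta\psi\le C(\theta-\theta_0)^2\qquad\text{for all }\theta,\theta_0\in K .
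$$
Use these statistics in Section 4.2.1. Then $\|u_j\|_2^2\le\mathbb ES_j/B_L$ and $\operatorname{Var}S_j\le C/n=Cr_*^4$, for every measurable $f$ and every value of the first part of the sample. Coverage follows from the second inequality in (15) alone. ∎

**Proof of Corollary 3.** The assumptions give $s^*_\kappa(\beta)>s^*_2(\beta)$. Choose $\rho_n$ with $\epsilon_n(s^*_\kappa)\ll\rho_n\ll\epsilon_n(s^*_2)$, and test an interior constant $f\equiv\theta_0$ at separation $\rho_n$.

By Theorem 2, the minimal sum of errors tends to zero under $\phi$. It tends to one under Gaussian errors, whose mixing order is $2$. Asymptotic equivalence would force the two limits to agree. ∎

## Appendix A. Proof of Lemma 2

On a cube $I$ of level $j$, let $\Phi$ be the vector of an orthonormal polynomial basis whose first element is constant. Then $|\Phi|^2\le Ck_j$. The matrix $\hat G=n^{-1}\sum_i\Phi(x_i)\Phi(x_i)^\top$ has a mean with eigenvalues in $[B_L,B_U]$. Its entries are averages of variables whose size and variance are at most $Ck_j$.

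By Bernstein's inequality, the eigenvalues of $\hat G$ lie in $[B_L/2,2B_U]$ except with probability $Ce^{-cn/k_j}$. On $\mathcal J$ we have $n/k_j\ge cn^{2\beta/(2\beta+d)}$. So this holds for all cubes and all $j\in\mathcal J$ with probability tending to one. Condition on such a design.

For $x\in I$,
$$
\hat F_j(x)=\sum_iW_i(x)T(y_i),\qquad W_i(x)=n^{-1}\Phi(x)^\top\hat G^{-1}\Phi(x_i).
$$
We have $\sum_iW_i(x)^2=n^{-1}\Phi(x)^\top\hat G^{-1}\Phi(x)\le Cr_j^2$. The bound on $\hat G_{11}$ shows that $I$ contains at most $2B_Un/k_j$ design points, so $\sum_i|W_i(x)|\le C$.

The weights reproduce polynomials. By (8), the conditional bias is therefore at most $C2^{-js}$ at every point. The centred part $v_j$ belongs to $V_j$, and Hoeffding's inequality gives $\mathbb E|v_j(x)|^m\le C(m)r_j^m$. Integration and Markov's inequality prove the $L^m$ bound.

By (7), $\mathbb E\|v_j\|_\infty^m\le C(m)k_jr_j^m$. For $m$ large, the sum of these bounds over $\mathcal J$ tends to zero. Since also $2^{-j(s^*)\beta}\to0$, the uniform convergence follows. ∎

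## Appendix B. Exponential Power Errors

Let $\phi(y)\propto e^{-|y|^\zeta}$ with $1/2<\zeta<3/2$. The Laplace density is the case $\zeta=1$. We verify (6) with $\kappa=\zeta+1/2$, taking $t>0$ small.

On $|y|\le2t$, the first and second differences of $\phi$ are $O(t^\zeta)$. This region contributes $O(t^{2\zeta+1})$ to each squared norm.

On $2t<|y|\le1$, they are $O(t|y|^{\zeta-1})$ and $O(t^2|y|^{\zeta-2})$ respectively. The first contributes $O(t^2)$ because $\zeta>1/2$. The second contributes $O(t^{2\zeta+1})$ because $\zeta<3/2$.

On $|y|>1$, the contributions are $O(t^2)$ and $O(t^4)$, since $e^{|y|^\zeta-2(|y|-t)^\zeta}$ has bounded integrals against every power of $|y|$. This proves both upper bounds.

Finally, as $t\to0$,
$$
t^{-\zeta}\Delta_t^2\phi(tz)\to-\phi(0)\big(|z+1|^\zeta+|z-1|^\zeta-2|z|^\zeta\big).
$$
The limit is nonzero near $z=0$, so Fatou's lemma gives the lower bound in (6). ∎
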